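# A Short Proof of the Convergence of FedAvg on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (`FedAvg`) trains a shared model by alternating local stochastic gradient steps with averaging over some of the devices. Li, Huang, Yang, Wang and Zhang proved that it converges at rate $\mathcal O(1/T)$ on smooth, strongly convex problems, even with non-iid data and partial participation. We give a self-contained proof of their result in about one page. The idea is to track the mean squared error of the local models instead of the squared error of their mean. One step of the algorithm then reduces to a bias–variance identity and the textbook contraction of a gradient step. A single recursion covers local steps, full averaging and both sampling schemes. The assumptions are unchanged, the constants are no larger, and the heterogeneity term $6L\Gamma$ disappears.

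## 1 Introduction

In federated learning, many devices fit one model while their data stay local. The standard method is `FedAvg` (McMahan et al., 2017). Three features make it harder to analyze than stochastic gradient descent (SGD). First, communication is rare, so the local models drift apart. Second, the server hears from only some of the devices, so its average is noisy. Third, the data are non-iid, so each device is pulled toward a different minimizer.

Li et al. (2020, Theorems 1–3) obtained an $\mathcal O(1/T)$ rate in the presence of all three features. Following Stich (2019), they measure the error at a virtual average of the local models. The gradients, however, are evaluated at the local models themselves. Controlling this mismatch is the longest part of their proof, and later analyses of the virtual average shorten that step but still need it. We show that it can be avoided.

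**Notation.** There are $N$ devices with weights $p_k$. The server samples $K$ of them per round, a round has at most $E$ local steps, and the output time is $T$. Device $k$ holds the model $w_t^k$ at time $t$, and $w^*$ is the global minimizer.

**Contributions.** We prove Theorems 1–3 of Li et al. (2020) at full strength by one argument, based on

$$
M_t=\mathbb E\sum_{k=1}^N p_k\|w_t^k-w^*\|^2 . \tag{1}
$$

This quantity measures the error exactly where the gradients are evaluated. At communication times it equals the mean squared error of the server's model.

The proof uses two elementary lemmas, one on a single gradient step and one on the variance of a sample mean. Both are proved here. Table 1 compares this route with the existing ones.

*Table 1: Ways of analyzing `FedAvg` on convex problems with non-iid data.*

| Papers | Quantity tracked | Additional estimate this choice requires |
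|---|---|---|
| Li et al. (2020); Khaled et al. (2020); Wang et al. (2021); Qu et al. (2023) | Error of the virtual average | Transfer of gradient information from the local models to their average |
| Malinovsky et al. (2020); Mangold et al. (2025) | Distance to the fixed point or stationary law of one round | Distance from that limit to $w^*$ |
| This paper | Mean squared error of the local models | Neither |

**Paper organization.** Section 2 defines the algorithm. Section 3 states the results and compares them with the original bounds. Section 4 credits earlier work, and Section 5 concludes. Appendix A contains the whole proof.

## 2 Federated Averaging (`FedAvg`)

**Problem formulation.** Given weights $p_k\ge0$ that sum to one, the goal is to minimize

$$
F(w)=\sum_{k=1}^N p_kF_k(w),\qquad w\in\mathbb R^d,
$$

where $F_k$ is the average loss over the data of device $k$. No relation between different devices' data is assumed.

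**Algorithm description.** Let $\mathcal I$ be a set of synchronization times that contains $1$ and $T$, with consecutive elements at most $E$ apart. Li et al. use $\mathcal I=\{1\}\cup\{E,2E,\dots\}$. All devices start from $w_1^k=w_1$. At time $t$, device $k$ draws a uniform sample $\xi_t^k$ from its data and computes

$$
g_t^k=\nabla F_k(w_t^k,\xi_t^k),\qquad v_{t+1}^k=w_t^k-\eta_t g_t^k .
$$

If $t+1\notin\mathcal I$, the device keeps $w_{t+1}^k=v_{t+1}^k$. If $t+1\in\mathcal I$, the server forms an aggregate $w_{t+1}$ and every device sets $w_{t+1}^k=w_{t+1}$.

Every random draw is independent of the others and of $w_1$. Hence, given the past, the vectors $g_t^k-\nabla F_k(w_t^k)$ are independent across $k$ and have mean zero.

**Full device participation.** The aggregate is $w_{t+1}=\sum_k p_kv_{t+1}^k$.

**Partial device participation.** The server draws indices $i_1,\dots,i_K$ by one of the schemes in Section 3.3 and sets $w_{t+1}=\frac1K\sum_{j=1}^K v_{t+1}^{i_j}$. Like Li et al., we let every device compute and discard the unselected outputs. This does not change the server's iterates.

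## 3 Convergence Analysis of `FedAvg` in the Non-iid Setting

The local gradients $\nabla F_k(w^*)$ average to zero, so subtracting them does not change the averaged update. After this subtraction, every device's exact gradient step contracts toward the same point $w^*$. What remains is variance, and it has order $\eta_t^2$. We state the resulting bound first for full and then for partial participation.

### 3.1 Notation and Assumptions

The assumptions are those of Li et al. (2020). Each is required for every $k$.

**Assumption 1** (smoothness). $F_k(y)\le F_k(x)+\langle\nabla F_k(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Assumption 2** (strong convexity). $F_k(y)\ge F_k(x)+\langle\nabla F_k(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y$, where $\mu>0$.

**Assumption 3** (variance). $\mathbb E\|g_t^k-\nabla F_k(w_t^k)\|^2\le\sigma_k^2$ for $1\le t<T$.

**Assumption 4** (second moment). $\mathbb E\|g_t^k\|^2\le G^2$ for $1\le t<T$.

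Write $\kappa=L/\mu$, $F^*=F(w^*)$ and $\sigma^2=\sum_kp_k^2\sigma_k^2$. The heterogeneity measure $\Gamma=F^*-\sum_kp_k\min F_k\ge0$ is needed only for comparison with the original bounds.

### 3.2 Convergence Result: Full Device Participation

**Theorem 1.** *Suppose Assumptions 1–4 hold. Fix any $\gamma\ge\max\{2\kappa,E\}-1$ and set $\eta_t=\frac{2}{\mu(\gamma+t)}$. Under full participation,*

$$
\mathbb E F(w_T)-F^*\le\frac{\kappa}{\gamma+T-1}\left(\frac{2D}{\mu}+\frac{\mu\gamma}{2}\,\mathbb E\|w_1-w^*\|^2\right), \tag{2}
$$

*where*

$$
D=\sigma^2+4G^2\max\{(E-1)^2,\ \theta E^2\} \tag{3}
$$

*and $\theta=0$.*

Theorem 1 of Li et al. is (2) with $\gamma=\max\{8\kappa,E\}$ and with $D$ replaced by

$$
B=\sigma^2+6L\Gamma+8(E-1)^2G^2 .
$$

Their $\gamma$ is admissible and $D\le B$, so their theorem follows.

### 3.3 Convergence Result: Partial Device Participation

Sampling the devices changes only the value of $\theta$.

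**Assumption 5** (Scheme I). The indices $i_1,\dots,i_K$ are independent, and each equals $k$ with probability $p_k$.

**Theorem 2.** *Theorem 1 holds for partial participation under Assumption 5, with $\theta=\frac1K$.*

**Assumption 6** (Scheme II). We have $N\ge2$ and $p_k=1/N$ for all $k$. The indices $i_1,\dots,i_K$ are drawn uniformly without replacement.

**Theorem 3.** *Theorem 1 holds for partial participation under Assumption 6, with $\theta=\frac{N-K}{K(N-1)}$.*

Theorems 2 and 3 of Li et al. have $B+C$ in place of $D$, where in both cases $C=4\theta E^2G^2$. Since $D\le B+C$, both follow.

Li et al. extend Scheme II to unequal positive weights by running it on the objectives $Np_kF_k$ with weights $1/N$. This extension is also covered. Put $\nu=N\max_kp_k$ and $\varsigma=N\min_kp_k$. The rescaling replaces $L$ and $\mu$ by $\nu L$ and $\varsigma\mu$, and it leaves $\sigma^2$ unchanged. Our proof uses Assumption 4 only through its weighted average over devices, which becomes at most $\frac1N\sum_k(Np_k)^2G^2\le\nu G^2$. So $G^2$ is replaced by $\nu G^2$.

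### 3.4 Discussions

**What is simpler.** The original proof rests on five lemmas and an induction. Three parts of it are no longer needed.

1. Its one-step lemma (Li et al., Lemma 1) compares each $F_k$ at four points: the local model, the virtual average, $w^*$, and the minimizer of $F_k$. It uses two Young inequalities and then cancels the resulting function gaps. Here it is replaced by Jensen's inequality and the contraction of one gradient step.
2. It estimates drift and sampling error separately. Here both are multiples of one variance. In terms of $M_t$, a step without communication costs exactly as much as Scheme I with $K=1$.
3. It solves the recursion by induction on a guessed bound. Here the recursion telescopes.

**Role of heterogeneity.** The absence of $\Gamma$ does not make heterogeneity harmless. It shows that the terms involving $G$ already account for it.

**Scope.** As in the original theorem, drift enters (2) at order $E^2/T$. Longer analyses reduce it to order $E^2/T^2$, with an extra factor $\kappa$, and so obtain linear speedup (Qu et al., 2023). We do not recover that refinement. We also do not revisit the separate example of Li et al. showing that the learning rate must decay.

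## 4 Related Work

**Virtual averages.** Stich (2019) analyzed local SGD through the virtual average, and Li et al. (2020) carried this analysis to non-iid data with sampled devices. Khaled et al. (2020), Koloskova et al. (2020) and Qu et al. (2023) sharpened the rates or weakened the assumptions. The most compact treatments we know are the "perturbed strong convexity" inequality of Karimireddy et al. (2020) and the expository proof of Wang et al. (2021, Section 6.1), which assumes full participation. All of these measure the error at a common point and must relate it to gradients taken elsewhere.

**Contraction arguments.** Malinovsky et al. (2020) and Mangold et al. (2025) combine contraction with averaging over a whole round, for constant learning rates and full participation. The round map has a biased limit, whose distance to $w^*$ needs a further argument. Wang et al. (2022) express this bias through the average drift at the optimum.

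Two precedents for (1) are particularly close. When all devices share a minimizer, it is known that one can follow each local model and finish with Jensen's inequality; compare Woodworth et al. (2020) and Qin et al. (2022). For heterogeneous problems, Malinovsky et al. (2020, Theorem 3.2) add a step-size-dependent multiple of the local models' variance to the error of the virtual average. The quantity $M_t$ has the same form with multiplier one, which lets the two terms merge.

**Borrowed ingredients.** Lemma 1 is classical (Nesterov, 2004, Section 2.1), and Lemma 2 is the usual variance formula for a sample mean. Subtracting gradients at the optimum is standard for SGD (Needell et al., 2014) and underlies shifted local methods (Karimireddy et al., 2020; Gorbunov et al., 2021). Our noise and drift estimates are those of Stich (2019), Yu et al. (2019) and Li et al. (2020). Weighted telescoping appears in Lacoste-Julien et al. (2012). Our contribution is the observation that, with the choice (1), these ingredients alone prove the theorem. We have not seen this argument elsewhere.

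## 5 Conclusion

When the error is measured at the local models, `FedAvg` on non-iid data satisfies the same recursion as ordinary SGD. Local steps and device sampling affect only the variance term. This gives the three convergence theorems of Li et al. (2020) in one short proof, without the term $6L\Gamma$.

## Appendix A. Proof of Theorems 1–3

### A.1 Additional Notation

Assume $M_1<\infty$, since otherwise there is nothing to prove. By Assumption 4, all second moments below are then finite. For a fixed step $1\le t<T$, write

$$
\bar v=\sum_kp_kv_{t+1}^k,\qquad V=\mathbb E\sum_kp_k\|v_{t+1}^k-\bar v\|^2 .
$$

We use the bias–variance identity: for a random vector $X$ and a fixed vector $a$,

$$
\mathbb E\|X-a\|^2=\|\mathbb EX-a\|^2+\mathbb E\|X-\mathbb EX\|^2 . \tag{4}
$$

### A.2 Key Lemmas

Both lemmas are proved in Section A.4.

**Lemma 1** (one gradient step). *If $f$ satisfies Assumptions 1 and 2 and $0<\eta\le1/L$, then for all $x,y$,*

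$$
\|x-y-\eta(\nabla f(x)-\nabla f(y))\|^2\le(1-\mu\eta)\|x-y\|^2 .
$$

**Lemma 2** (one sample mean). *Given the vectors $v_{t+1}^k$, the aggregate $w_{t+1}$ has mean $\bar v$ and variance $\theta\sum_kp_k\|v_{t+1}^k-\bar v\|^2$, with $\theta$ as in Theorems 1–3.*

### A.3 Completing the Proof of Theorems 1–3

**Step 1: split the error.** We have

$$
M_{t+1}=\mathbb E\|\bar v-w^*\|^2+
\begin{cases}V,& t+1\notin\mathcal I,\\ \theta V,& t+1\in\mathcal I.\end{cases} \tag{5}
$$

To see this, condition on the vectors $v_{t+1}^k$ and apply (4) with $a=w^*$. In the first case, let $X$ equal $v_{t+1}^k$ with probability $p_k$. In the second, let $X=w_{t+1}$ and use Lemma 2.

**Step 2: bound the first term.** Given the past, the gradient noises are independent and centered. Also $\sum_kp_k\nabla F_k(w^*)=0$. Hence

$$
\begin{aligned}
\mathbb E\|\bar v-w^*\|^2
&=\mathbb E\Big\|\sum_kp_k\Big[w_t^k-w^*-\eta_t\big(\nabla F_k(w_t^k)-\nabla F_k(w^*)\big)\Big]\Big\|^2\\
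&\qquad+\eta_t^2\sum_kp_k^2\,\mathbb E\|g_t^k-\nabla F_k(w_t^k)\|^2\\
&\le(1-\mu\eta_t)M_t+\eta_t^2\sigma^2 .
\end{aligned} \tag{6}
$$

The last line uses Jensen's inequality, Lemma 1 and Assumption 3. Lemma 1 applies because $\gamma+t\ge2\kappa$.

**Step 3: bound $V$.** Let $s$ be the last element of $\mathcal I$ with $s\le t$, and put $m=t+1-s$. Then $m\le E$, and $m\le E-1$ if $t+1\notin\mathcal I$. Since $t-s\le E-1\le\gamma$, we have $\eta_i\le2\eta_t$ for $s\le i\le t$.

All devices hold $w_s$ at time $s$. By (4), Cauchy–Schwarz and Assumption 4,

$$
V\le\mathbb E\sum_kp_k\|v_{t+1}^k-w_s\|^2
=\mathbb E\sum_kp_k\Big\|\sum_{i=s}^t\eta_ig_i^k\Big\|^2
\le4m^2\eta_t^2G^2 . \tag{7}
$$

**Step 4: telescope.** Substituting (6) and (7) into (5) gives, with $D$ as in (3),

$$
M_{t+1}\le(1-\mu\eta_t)M_t+\eta_t^2D .
$$

Multiply by $(\gamma+t)^2$ and use $(\gamma+t)(\gamma+t-2)\le(\gamma+t-1)^2$ to get

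$$
(\gamma+t)^2M_{t+1}\le(\gamma+t-1)^2M_t+\frac{4D}{\mu^2}.
$$

Summing over $t=1,\dots,T-1$ yields

$$
M_T\le\frac{\gamma^2M_1+4(T-1)D/\mu^2}{(\gamma+T-1)^2}\le\frac{\gamma M_1+4D/\mu^2}{\gamma+T-1}. \tag{8}
$$

Since $1,T\in\mathcal I$, we have $M_1=\mathbb E\|w_1-w^*\|^2$ and $M_T=\mathbb E\|w_T-w^*\|^2$. Smoothness and $\nabla F(w^*)=0$ give $\mathbb EF(w_T)-F^*\le\frac L2M_T$. Together with (8), this is (2). ∎

*Remark.* The appendix of Li et al. uses the learning rate $\frac{2}{\mu(\gamma-1+t)}$ with $\gamma=\max\{8\kappa,E\}$, which is shifted by one from their theorem statements. The same bound holds for that rate. Apply the first inequality of (8) with $\gamma-1$ in place of $\gamma$. With $n=\gamma+T-1$, the right-hand side of (8) is then recovered from $\frac{\gamma-1}{n-1}\le\frac\gamma n\le1$ and $\frac{T-1}{(n-1)^2}\le\frac{n-2}{(n-1)^2}\le\frac1n$.

### A.4 Deferred Proofs of Key Lemmas

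*Proof of Lemma 1.* Let $h(z)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle$. This function satisfies Assumptions 1 and 2, and $h\ge h(y)=0$. Put $u=\nabla h(x)=\nabla f(x)-\nabla f(y)$. Smoothness with $\eta L\le1$, followed by strong convexity, gives

$$
0\le h(x-\eta u)\le h(x)-\frac\eta2\|u\|^2\le\langle u,x-y\rangle-\frac\mu2\|x-y\|^2-\frac\eta2\|u\|^2 .
$$

Multiplied by $2\eta$, the right-hand side equals $(1-\mu\eta)\|x-y\|^2-\|x-y-\eta u\|^2$. ∎

*Proof of Lemma 2.* Under full participation, $w_{t+1}=\bar v$ and $\theta=0$. Otherwise put $y_k=v_{t+1}^k-\bar v$ and $S=\sum_kp_k\|y_k\|^2$. Each index $i_j$ has law $(p_k)$, so the aggregate has mean $\bar v$. Its variance is

$$
\mathbb E\Big\|\frac1K\sum_{j=1}^Ky_{i_j}\Big\|^2=\frac SK+\frac1{K^2}\sum_{j\ne l}\mathbb E\langle y_{i_j},y_{i_l}\rangle .
$$

In Scheme I, the cross terms vanish by independence, leaving $S/K$. In Scheme II, $\sum_ky_k=0$ gives $\mathbb E[y_{i_l}\mid i_j]=-y_{i_j}/(N-1)$ for $l\ne j$. Each cross term is therefore $-S/(N-1)$, and the variance is $\frac SK\big(1-\frac{K-1}{N-1}\big)=\frac{N-K}{K(N-1)}S$. ∎
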